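\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{proc}[theorem]{Procedure}
\newcommand{\F}{\mathcal F}
\newcommand{\Sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\uf}{\underline f}
\DeclareMathOperator{\tr}{Trace}

\title{Acceleration in the spectral norm for\\
box-constrained nonlinear semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
We accelerate the feasible direction method for minimizing a function over
the matrix box $O\preceq X\preceq I$. Smoothness is measured in the spectral
norm, which is the norm determined by the box. In this norm, acceleration is
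known to be impossible in high dimension when only the gradient is Lipschitz.
We prove that a Lipschitz Hessian restores it. For nonconvex objectives we
reach first-order gap $\epsilon$ with $O(\epsilon^{-7/4}\log n)$ gradient
evaluations, in place of $O(\epsilon^{-2})$. For convex objectives we obtain
the rate $1/k^2$ up to logarithms, in place of $1/k$. Both exponents are
optimal for deterministic methods. A step needs one gradient, two eigenvalue
decompositions and $O(n^2)$ memory. The search direction rewards a weighted
distance to the boundary, and the analysis links the weight to the
noncommutative Grothendieck inequality.

\medskip
\noindent\textbf{Keywords:} Nonlinear semidefinite programming,
Box constraint, Acceleration, Grothendieck inequality

\noindent\textbf{AMS Classification:} 90C22, 90C30, 90C60.

\section{Introduction}

We study the box-constrained nonlinear semidefinite program
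\begin{equation}\label{eq:box}
\min\ f(X)\quad\text{subject to}\quad
X\in\F:=\{X\in\Sym^n: O\preceq X\preceq I\},
\end{equation}
where $\Sym^n$ is the space of real symmetric matrices of order $n$ and $f$
is of class $C^2$ near $\F$. We write $f^*$ for the optimal value.
First-order optimality is measured by
\begin{equation}\label{eq:gap}
\uf(X):=\min_{Y\in\F}\ip{\nabla f(X)}{Y-X}\le0 .
\end{equation}
The number $-\uf(X)$ is also called the Frank--Wolfe gap.

The set $\F-\F$ is the unit ball of the spectral norm $\|\cdot\|_2$, so we
measure smoothness in that norm. For a bilinear form $H$ on $\Sym^n$, put
$\|H\|:=\max\{H(A,B):\|A\|_2\le1,\ \|B\|_2\le1\}$. We assume that, for
constants $L>0$ and $M\ge0$,
\begin{equation}\label{eq:LM}
\|\nabla^2f(X)\|\le L,\qquad
\|\nabla^2f(X)-\nabla^2f(Y)\|\le M\|X-Y\|_2\qquad(X,Y\in\F).
\end{equation}
General matrix intervals, the cube and the spectral-norm ball of rectangular
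matrices are affine images of such a box, so our results cover them too.

Xu, Sun and Qi~\cite{XSQ} solved \eqref{eq:box} by a feasible direction
(Frank--Wolfe) method. With standard step lengths, that method reaches
$\uf\ge-\epsilon$ in $O(L(f(X^0)-f^*)\epsilon^{-2})$ steps~\cite{LJ}, and
its error is $O(L/k)$ for convex $f$~\cite{Jaggi}. Neither bound depends on
$n$. Komatsu and Yamashita~\cite{KY} sought a faster method that does not
store the Hessian. They carried the boundary distance of Coleman and
Li~\cite{CL} over to matrices, proved $\uf(X^k)\to0$, and observed a gain on
strongly nonlinear functions. They also asked for a combination of the two
methods. This raises the question whether boundary distance can provably
improve the rates of the feasible direction method at the same order of cost
per step.

There is a known obstacle. Guzm\'an and Nemirovski~\cite{GN} showed that,
when only $L$ is bounded and $n\ge k$, the convex rate $L/k$ is optimal up to
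a logarithm. Accelerated projected gradient methods~\cite{AT,Tseng} use the
Frobenius norm, in which $\F$ has squared diameter $n$. Accelerated adaptive
methods~\cite{ENV,XWWL} need one fixed weight that dominates the Hessian
everywhere. Either requirement can cost a factor of about $n$
(Section~\ref{sec:comparison}). Doikov and Nesterov~\cite{DN} obtain the error
$O(M/k^2)$ under \eqref{eq:LM}, but each step is a quadratic program over
$\F$, and their implementation takes $O(1/\epsilon)$ feasible direction steps
in total.

For nonconvex functions, the rate $\epsilon^{-7/4}$ is known for unconstrained
problems in the Euclidean norm~\cite{CDHS,LL}, where it is
optimal~\cite{Zhou}. He and Lu~\cite{HL} obtain it, up to logarithms, for
conic problems with a measure defined by the local norm of a barrier.
Constraints can also force $\Omega(\epsilon^{-2})$ oracle calls, for example
when the convex set is chosen by an adversary~\cite{Barrier}. We know of no
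earlier bound for \eqref{eq:gap} under \eqref{eq:LM} that improves the
exponent $2$ in the number of gradients without a power of $n$.

We answer the question above with two theorems.
\begin{itemize}
\item For general $f$ and small $\epsilon$, a point with $\uf\ge-\epsilon$ is
found with
\[
O\bigl((f(X^0)-f^*)\,L^{1/2}(L+M)^{1/4}\,\epsilon^{-7/4}\log n\bigr)
\]
gradients, plus a lower-order term (Theorem~\ref{th:nonconvex}).
\item For convex $f$, the error after $k$ gradients is $(L+M)/k^2$ up to
logarithmic factors (Theorem~\ref{th:convex}).
\end{itemize}

The idea is as follows. An accelerated scheme pays a sum of terms
$H(E_k,E_k)$, where $H$ is a Hessian and $E_k$ is the change of the search
point in step $k$. The noncommutative Grothendieck inequality of Pisier and
Haagerup~\cite{Pisier,Haagerup} bounds the sum by
$4\|H\|\,\|\sum_kE_k^2\|_2$. We construct search points whose progress
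compensates for exactly this quantity (Proposition~\ref{pr:key}).

Several ingredients are borrowed. Our weight update is a matrix version of
the diagonal update of Ene, Nguyen and Vladu~\cite{ENV}. Regret bounds with a
negative movement term appear in~\cite{SALS}. The nonconvex outer scheme
follows the conversion of online learning to nonconvex optimization~\cite{CMO},
with an extrapolated gradient as in~\cite{PJM}. The convex outer scheme is a
standard form of Nesterov's method~\cite{AT,Tseng}. Our contribution is the
search point, Proposition~\ref{pr:key}, and its use with the Grothendieck
inequality.

Section~\ref{sec:method} defines the search point and the algorithms, and
Section~\ref{sec:convergence} proves the two theorems.
Section~\ref{sec:comparison} gives comparisons and lower bounds, and
Section~\ref{sec:conclusions} concludes.

\subsection{Notation and preliminaries}

We write $\ip AB:=\tr(A^TB)$, $|A|:=(A^2)^{1/2}$ for symmetric $A$, and
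$\|\cdot\|_1$ for the sum of singular values. The Euclidean norm of a vector
$u$ is $|u|$. Logarithms are natural, and
\[
\ell:=5+\log n .
\]
We often use that $\|X-Y\|_2\le1$ for $X,Y\in\F$.

Haagerup's theorem~\cite{Haagerup} (see also \cite[(18)]{NRV}) concerns a
complex bilinear form $u$ on complex $n\times n$ matrices, whose norm $\|u\|$
is taken with respect to $\|\cdot\|_2$. It states that
\[
\Bigl|\sum_ku(A_k,B_k)\Bigr|\le\|u\|\,s(A)\,s(B),\qquad
s(A)^2:=\Bigl\|\sum_kA_k^*A_k\Bigr\|_2+\Bigl\|\sum_kA_kA_k^*\Bigr\|_2 .
\]
We need the following real consequence.

\begin{lemma}\label{le:GT}
For a bilinear form $H$ on $\Sym^n$ and $E_1,\dots,E_K\in\Sym^n$,
\[
\sum_kH(E_k,E_k)\le4\|H\|\,\Bigl\|\sum_kE_k^2\Bigr\|_2 .
\]
\end{lemma}

\begin{proof}
Extend $H$ complex bilinearly and put
$u(A,B):=H(\frac{A+A^T}2,\frac{B+B^T}2)$. The entrywise real and imaginary
parts of a contraction are contractions. Hence
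$\operatorname{Re}u(A,B)\le2\|H\|$ for contractions $A,B$, and so
$\|u\|\le2\|H\|$. Apply Haagerup's theorem with $A_k=B_k=E_k$.
\end{proof}

\section{An iterative method using a weighted boundary distance}
\label{sec:method}

The feasible direction method minimizes a linear function $\ip SZ$ over $\F$.
The minimizer can jump across the box when $S$ changes slightly. We stabilize
it by solving the same problem on a box of twice the order. For $S\in\Sym^n$
and a weight $V\succ O$, let
\[
N(S,V):=\begin{pmatrix}S&V\\V&O\end{pmatrix}.
\]
Let $\Pi(S,V)$ be the orthogonal projector onto the negative eigenspace of
$N(S,V)$. The \emph{search point} $Z(S,V)\in\F$ is the upper left
$n\times n$ block of $\Pi(S,V)$.

If $O\preceq\Pi'\preceq I$ has first block row $(Z\ \ B)$, then
$\Pi'^2\preceq\Pi'$ gives
\begin{equation}\label{eq:B}
BB^T\preceq Z(I-Z)\preceq\tfrac14I .
\end{equation}
Every $B=(Z(I-Z))^{1/2}Q$ with $Q$ orthogonal occurs in this way. Minimizing
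$\ip N{\Pi'}$ first over $B$ therefore shows that $Z(S,V)$ minimizes
\[
\ip SZ-2\bigl\|V\,(Z(I-Z))^{1/2}\bigr\|_1
\]
over $\F$. The second term rewards the geometric mean of the distances $Z$
and $I-Z$ to the two bounds. The proofs use only the following growth
property.

\begin{lemma}\label{le:growth}
Let $N=N(S,V)$, $\Pi=\Pi(S,V)$ and $Z=Z(S,V)$. If $\Pi'\in\Sym^{2n}$
satisfies $O\preceq\Pi'\preceq I$ and has upper left block $Z'$, then
\[
\ip N{\Pi'-\Pi}\ge\ip V{(Z'-Z)^2}.
\]
\end{lemma}

\begin{proof}
The matrix $|N|$ commutes with $\Pi$, and we have $|N|(I-2\Pi)=N$ and
$|N|\Pi=-N\Pi$. Since $\Pi'^2\preceq\Pi'$,
\[
\tr\bigl(|N|(\Pi'-\Pi)^2\bigr)
\le\tr\bigl(|N|(I-2\Pi)\Pi'\bigr)+\tr(|N|\Pi)=\ip N{\Pi'-\Pi}.
\]
For $w=(x,y)\in\R^{2n}$ we have $|Nw|^2=|Sx+Vy|^2+|Vx|^2\ge|Vx|^2$. Thus
$N^2\succeq\operatorname{diag}(V^2,O)$. The square root is operator monotone,
so $|N|\succeq\operatorname{diag}(V,O)$. Finally, the upper left block of
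$(\Pi'-\Pi)^2$ dominates $(Z'-Z)^2$.
\end{proof}

We increase the weight in the directions in which the search point moves.

\begin{proc}\label{proc}
Search points with a parameter $v>0$.
\begin{description}
\item[Step 1:] Set $S_0=O$, $V_0=V_1=\frac vnI$ and
$Z_0=Z(O,V_0)=\frac12I$.
\item[Step 2:] For $k=1,2,\dots$, receive $G_k\in\Sym^n$, set
$S_k=S_{k-1}+G_k$, and return $Z_k=Z(S_k,V_k)$. Then set
\[
E_k=Z_k-Z_{k-1},\qquad V_{k+1}=V_k+\tfrac14V_k^{1/2}E_k^2V_k^{1/2}.
\]
\end{description}
\end{proc}

Since $\|E_k\|_2\le1$, we have $V_{k-1}\preceq V_k\preceq\frac54V_{k-1}$ for
$k\ge1$. In the next three statements the inputs $G_k$ and the index $K\ge1$
are arbitrary, and $b:=\tr V_{K+1}\ge v$.

\begin{lemma}\label{le:regret}
For every $Y\in\F$, we have $\sum_{k=1}^K\ip{G_k}{Z_k-Y}\le3v-2b$.
\end{lemma}

\begin{proof}
Let $N_k=N(S_k,V_k)$, $\Pi_k=\Pi(S_k,V_k)$ and $p_k=\ip{N_k}{\Pi_k}$. Let
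$B_k$ be the upper right block of $\Pi_k$. By Lemma~\ref{le:growth} and
\eqref{eq:B},
\begin{align*}
p_k&=\ip{N_{k-1}}{\Pi_k}+\ip{G_k}{Z_k}+2\ip{V_k-V_{k-1}}{B_k}\\
&\ge p_{k-1}+\ip{V_{k-1}}{E_k^2}+\ip{G_k}{Z_k}-\tr(V_k-V_{k-1}).
\end{align*}
We have $p_0=-v$. Lemma~\ref{le:growth} with
$\Pi'=\operatorname{diag}(Y,O)$ gives $p_K\le\ip{S_K}Y$. Summing over $k$,
\[
\sum_{k=1}^K\ip{G_k}{Z_k-Y}\le\tr V_K-\sum_{k=1}^K\ip{V_{k-1}}{E_k^2}.
\]
Here $\tr V_K\le b$. The last sum is at least
$\frac45\sum_k\ip{V_k}{E_k^2}=\frac{16}5(b-v)\ge3(b-v)$.
\end{proof}

A large weight thus improves Lemma~\ref{le:regret}. We next show that much
movement forces a large weight. The weights do not commute, so we compare
their resolvents.

\begin{lemma}\label{le:square}
We have
$\bigl\|\sum_{k=1}^KE_k^2\bigr\|_2
\le\frac5{\pi^2}\bigl(4+\log\frac{nb}v\bigr)^2$.
\end{lemma}

\begin{proof}
Fix $t>0$. Put $R_k=(V_k+tI)^{-1}$, $A_k(t)=V_k^{1/2}R_k$ and
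$C_k=R_k^{1/2}(V_{k+1}-V_k)R_k^{1/2}$. Since
$O\preceq C_k\preceq\frac14I$, we have
$I-(I+C_k)^{-1}\succeq\frac45C_k$. Multiplying by $R_k^{1/2}$ on both sides,
\[
R_k-R_{k+1}\succeq\tfrac45R_k(V_{k+1}-V_k)R_k=\tfrac15A_k(t)E_k^2A_k(t).
\]
Let $a=v/n$, so that $V_1=aI$, and note that $V_{K+1}\preceq bI$. For a unit
vector $u$, summation gives
\[
\sum_{k=1}^K|E_kA_k(t)u|^2\le5\Bigl(\frac1{a+t}-\frac1{b+t}\Bigr)
\le\frac{5b}{(a+t)(b+t)}.
\]
For every $x>0$ we have $\int_0^\infty\frac{\sqrt x}{(x+t)\sqrt t}\,dt=\pi$.
Hence $u=\frac1\pi\int_0^\infty A_k(t)u\,t^{-1/2}dt$ for every $k$. By
Minkowski's integral inequality,
\[
\Bigl(\sum_{k=1}^K|E_ku|^2\Bigr)^{1/2}
\le\frac{\sqrt5}\pi\int_0^\infty\sqrt{\frac b{t(a+t)(b+t)}}\,dt .
\]
The integrand is at most $(at)^{-1/2}$ on $(0,a]$, at most $1/t$ on $[a,b]$,
and at most $b^{1/2}t^{-3/2}$ on $[b,\infty)$. The integral is therefore at
most $2+\log(b/a)+2$.
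\end{proof}

The two lemmas combine into the estimate on which both algorithms rest.

\begin{proposition}\label{pr:key}
Let $\theta>0$ and $\lambda:=4+\log(n\max\{1,\theta/v\})$. For every
$Y\in\F$,
\[
\sum_{k=1}^K\ip{G_k}{Z_k-Y}+\theta\Bigl\|\sum_{k=1}^KE_k^2\Bigr\|_2
\le2v+\theta\lambda^2 .
\]
\end{proposition}

\begin{proof}
Let $y=b/\max\{v,\theta\}$. The bound of Lemma~\ref{le:square} equals
$\frac5{\pi^2}(\lambda+\log y)^2$, where $\lambda+\log y>0$. If $y\le1$, it
is at most $\lambda^2$. If $y>1$, then $\log^2y\le4y/e^2$ gives
\[
\frac5{\pi^2}(\lambda+\log y)^2
\le\frac5{\pi^2}\Bigl(\frac32\lambda^2+3\log^2y\Bigr)\le\lambda^2+y .
\]
In both cases $\theta\|\sum_kE_k^2\|_2\le\theta\lambda^2+b$. Add
Lemma~\ref{le:regret} and use $b\ge v$.
\end{proof}

We now state the two methods.

\begin{algo}\label{al:nonconvex}
The method for general objectives.
\begin{description}
\item[Step 1:] Choose $X^0\in\F$ and $0<\epsilon\le L^2/(L+M)$. Set $X=X^0$
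and
\[
\gamma=\sqrt{\frac\epsilon{8(L+M)}},\qquad
K=\Bigl\lceil\ell\sqrt{8\gamma L/\epsilon}\,\Bigr\rceil,\qquad
\alpha=\frac\gamma K .
\]
\item[Step 2:] Restart Procedure~\ref{proc} with $v=\alpha L$. Set
$W_0=D_0=O$.
\item[Step 3:] For $k=1,\dots,K$, set $U_k=W_{k-1}+\frac\alpha2D_{k-1}$.
Pass $G_k=\nabla f(X+U_k)$ to the procedure, receive $Z_k$, and set
$D_k=Z_k-X$ and $W_k=W_{k-1}+\alpha D_k$.
\item[Step 4:] Set $\overline U=\frac1K\sum_kU_k$ and
$\overline X=X+\overline U$. If $\uf(\overline X)\ge-\epsilon$, output
$\overline X$ and stop.
\item[Step 5:] Replace $X$ by $X+W_K$ and go to Step 2.
\end{description}
\end{algo}

For $\epsilon>L^2/(L+M)$ we have
$L\epsilon^{-2}<L^{1/2}(L+M)^{1/4}\epsilon^{-7/4}$, so Step~1 excludes only
tolerances at which there is nothing to gain.

\begin{algo}\label{al:convex}
The method for convex objectives.
\begin{description}
\item[Step 1:] Start Procedure~\ref{proc} with any $v>0$. Set $X^0=Z_0$.
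\item[Step 2:] For $k=1,2,\dots$, set $\tau_k=\frac2{k+1}$ and
$Y^k=(1-\tau_k)X^{k-1}+\tau_kZ_{k-1}$. Pass $G_k=k\nabla f(Y^k)$ to the
procedure, receive $Z_k$, and set $X^k=(1-\tau_k)X^{k-1}+\tau_kZ_k$.
\end{description}
\end{algo}

A step of the procedure takes one eigenvalue decomposition of order $2n$ and
one of order $n$. The test in Step~4 of Algorithm~\ref{al:nonconvex} takes
one more gradient and its eigenvalues. Both methods therefore use $O(n^3)$
operations per gradient, counting a decomposition as $O(n^3)$, and $O(n^2)$
memory. Neither evaluates the Hessian.

\section{Convergence properties}\label{sec:convergence}

\subsection{General objective functions}

We first analyze one pass through Steps 2--4. Each of $X+U_k$ and $X+W_k$ is
a convex combination of $X$ and search points, and the search points have
total weight at most $\gamma<1$. So these points and $\overline X$ lie in
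$\F$, within distance $\gamma$ of $X$.

\begin{lemma}\label{le:pass}
In every pass, $f(\overline X)\le f(X)+\epsilon$ and
\[
-\uf(\overline X)\le\frac{f(X)-f(X+W_K)}\gamma+\frac\epsilon2 .
\]
\end{lemma}

\begin{proof}
Let $G=\nabla f(X)$ and $H=\nabla^2f(X)$. Write $H[W]:=H(W,W)$ and
$q(W):=\ip GW+\frac12H[W]$. If $X+W\in\F$, $\|W\|_2\le\gamma$ and
$\|B\|_2\le1$, then \eqref{eq:LM} gives
\begin{equation}\label{eq:taylor}
|\ip{\nabla f(X+W)-\nabla q(W)}B|\le\frac{M\gamma^2}2,\qquad
|f(X+W)-f(X)-q(W)|\le\frac{M\gamma^3}6 .
\end{equation}
Expanding $q$ yields the identity
\begin{align*}
q(W_k)-q(W_{k-1})
&=\alpha\ip{\nabla q(U_k)}{D_k}+\frac{\alpha^2}2H(D_k-D_{k-1},D_k)\\
&=\alpha\ip{\nabla q(U_k)}{D_k}
+\frac{\alpha^2}4\bigl(H[D_k]-H[D_{k-1}]+H[D_k-D_{k-1}]\bigr).
\end{align*}
We sum it over $k\le j$, where $1\le j\le K$. We have $D_0=O$,
$H[D_j]+H[D_1]\le2L$, and $D_k-D_{k-1}=E_k$ for $k\ge2$. By
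Lemma~\ref{le:GT},
\[
q(W_j)\le\alpha\sum_{k=1}^j\ip{\nabla q(U_k)}{D_k}
+\frac{\alpha^2L}2+\alpha^2L\Bigl\|\sum_{k=1}^jE_k^2\Bigr\|_2 .
\]
Take $Y\in\F$ and split $D_k=(Z_k-Y)+(Y-X)$. In the terms with $Z_k-Y$,
replace $\nabla q(U_k)$ by $G_k$. By \eqref{eq:taylor}, this costs at most
$M\gamma^3/2$ in total. Proposition~\ref{pr:key} with $\theta=v=\alpha L$,
together with $(4+\log n)^2+\frac52\le\ell^2$, now gives
\begin{equation}\label{eq:main}
q(W_j)\le\alpha\sum_{k=1}^j\ip{\nabla q(U_k)}{Y-X}+\beta,\qquad
\beta:=\alpha^2L\ell^2+\frac{M\gamma^3}2 .
\end{equation}

We use \eqref{eq:main} twice. First take $j=K$. Since $\nabla q$ is affine,
$\alpha\sum_k\nabla q(U_k)=\gamma\nabla q(\overline U)$. With
\eqref{eq:taylor},
\begin{equation}\label{eq:first}
\ip{\nabla q(\overline U)}{X-Y}
\le\frac{f(X)-f(X+W_K)}\gamma+\frac\beta\gamma+\frac{M\gamma^2}6 .
\end{equation}
Next take $Y=X$. Then $q(W_j)\le\beta$, so
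$\ip G{W_j}\le\beta+L\gamma^2/2$. The matrix
$\overline U=\frac1K(\sum_{j<K}W_j+\frac12W_{K-1})$ lies in the convex hull
of $O,W_1,\dots,W_{K-1}$. Hence
\begin{equation}\label{eq:second}
\ip G{\overline U}\le\beta+\tfrac12L\gamma^2,\qquad
\ip{\nabla q(\overline U)}{\overline U}
=\ip G{\overline U}+H[\overline U]\le\beta+\tfrac32L\gamma^2 .
\end{equation}
Add \eqref{eq:first} and the second bound in \eqref{eq:second}, and replace
$\nabla q(\overline U)$ by $\nabla f(\overline X)$ using \eqref{eq:taylor}.
Since $\beta\le\beta/\gamma=\gamma L\ell^2/K^2+M\gamma^2/2$, we obtain
\[
\ip{\nabla f(\overline X)}{\overline X-Y}
\le\frac{f(X)-f(X+W_K)}\gamma+\frac{2\gamma L\ell^2}{K^2}+2(L+M)\gamma^2 .
\]
By Step~1, each of the last two terms is at most $\epsilon/4$. Maximizing
over $Y$ proves the second claim. For the first, \eqref{eq:LM} and
\eqref{eq:second} give
$f(\overline X)-f(X)\le\ip G{\overline U}+L\gamma^2/2
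\le\beta+L\gamma^2\le\epsilon$.
\end{proof}

\begin{theorem}\label{th:nonconvex}
Under \eqref{eq:LM}, Algorithm~\ref{al:nonconvex} outputs $\overline X\in\F$
with $\uf(\overline X)\ge-\epsilon$ and
$f(\overline X)\le f(X^0)+\epsilon$. The number of gradient evaluations is at
most
\[
12\,(5+\log n)\,
\frac{(f(X^0)-f^*)\,L^{1/2}(L+M)^{1/4}}{\epsilon^{7/4}}+K+1,
\]
where $K=O(\ell\,(L/\epsilon)^{1/4})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:pass}, a pass that does not stop decreases $f(X)$ by more
than $\gamma\epsilon/2$. There are at most $2(f(X^0)-f^*)/(\gamma\epsilon)$
such passes, and the bound on $f(\overline X)$ follows from the same lemma.
Each pass uses $K+1$ gradients. The restriction on $\epsilon$ gives
$\ell\sqrt{8\gamma L/\epsilon}\ge5\cdot8^{1/4}>8$, so
$K+1\le\frac54\ell\sqrt{8\gamma L/\epsilon}$. Multiply the two bounds,
substitute $\gamma$, and use $\frac52\cdot8^{3/4}<12$. The last pass adds
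$K+1$.
\end{proof}

\subsection{Convex objective functions}

Algorithm~\ref{al:convex} never restarts, so we cannot freeze the Hessian.
However, its first $K$ iterates form a path of length $O(\log K)$ in the
spectral norm. We apply Lemma~\ref{le:GT} to the increments of the Hessian
along this path.

\begin{theorem}\label{th:convex}
Let $f$ be convex on $\F$ and satisfy \eqref{eq:LM}. For $K\ge1$, put
$\theta=4L+8M\log(K+1)$. Then Algorithm~\ref{al:convex} satisfies
\[
f(X^K)-f^*\le
\frac{4v+3\theta\bigl(4+\log(n\max\{1,\theta/v\})\bigr)^2}{K^2}.
\]
\end{theorem}

\begin{proof}
Let $X^*$ be a minimizer, $a_k=k(k+1)/2$, and $H_k=\nabla^2f(X^k)$ for
$k\ge1$. Since $X^k-Y^k=\tau_kE_k$, Taylor's formula with integral remainder
gives
\[
f(X^k)\le f(Y^k)+\ip{\nabla f(Y^k)}{X^k-Y^k}
+\frac{\tau_k^2}2H_k(E_k,E_k)+\frac{M\tau_k^3}3 .
\]
Multiply by $a_k$. We have $a_kX^k=a_{k-1}X^{k-1}+kZ_k$ and
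$a_k\tau_k^2\le2$. By convexity, the linearization at $Y^k$ lies below $f$ at
$X^{k-1}$ and at $X^*$, and $H_k(E_k,E_k)\ge0$. Therefore
\[
a_k(f(X^k)-f^*)\le a_{k-1}(f(X^{k-1})-f^*)+\ip{G_k}{Z_k-X^*}
+H_k(E_k,E_k)+\tfrac23M\tau_k .
\]
Put $H_0=0$. We have $\|H_1\|\le L$, $\|H_j-H_{j-1}\|\le M\tau_j$ for
$j\ge2$, and $\sum_{k\le K}\tau_k\le2\log(K+1)$. By Lemma~\ref{le:GT},
\[
\sum_{k=1}^KH_k(E_k,E_k)
=\sum_{j=1}^K\sum_{k=j}^K(H_j-H_{j-1})(E_k,E_k)
\le\theta\Bigl\|\sum_{k=1}^KE_k^2\Bigr\|_2 .
\]
Sum the recursion over $k$ and apply Proposition~\ref{pr:key}. This gives
$a_K(f(X^K)-f^*)\le2v+\theta\lambda^2+\theta/6$. The claim follows from
$a_K\ge K^2/2$ and $\lambda\ge4$.
\end{proof}

The algorithm needs neither $L$ nor $M$, and choosing $v$ too small costs
only a logarithm. For a convex quadratic function and $v=L$, the error is
$O(L\ell^2/K^2)$.

\section{Comparisons and lower bounds}\label{sec:comparison}

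We first show that the bounds do not follow from Euclidean bounds in a
well-chosen fixed metric. For $n\ge2$, let
\[
f(X)=\frac1{\log n}\log\sum_{i=1}^nn^{X_{ii}} .
\]
Its second and third derivatives are $\log n$ times a covariance and
$\log^2n$ times a third central moment. So \eqref{eq:LM} holds with
$L=\log n$ and $M=2\log^2n$. At $X=e_ie_i^T$, the second derivative in the
direction $e_ie_i^T$ is at least $\frac29\log n$. Let $Q$ be a quadratic form
that dominates the Hessian throughout $\F$. Averaging over signs gives a
diagonal sign matrix $D\in\F-\F$ with $Q(D)\ge\frac29n\log n$. In every
inner-product norm, the product of the smoothness constant and the squared
diameter is thus at least $\frac29n\log n$, whereas our constants are
polylogarithmic.

For the lower bounds, note that $X\mapsto2(X_{21},\dots,X_{n1})$ maps $\F$
onto the Euclidean unit ball, with Lipschitz constant $2$ in the spectral
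norm. The classical $\Omega(L/K^2)$ bound for convex quadratics on a
ball~\cite{NY} therefore applies to \eqref{eq:box}, with $n=O(K)$. So the
exponent in Theorem~\ref{th:convex} is optimal. By~\cite{GN}, applied to
functions of the diagonal of $X$, the dependence on $M$ cannot be removed.

For the nonconvex case we use Zhou's theorem~\cite{Zhou} in the following
form. For small $\delta$ and every deterministic method that uses values and
gradients, there is a smooth $\varphi:\R^d\to\R$ on which the method needs
$\Omega(\delta^{-7/4})$ evaluations to find $y$ with
$|\nabla\varphi(y)|\le\delta$. Its second and third derivatives have norm at
most $1$, and $\varphi(0)-\inf\varphi\le1$. To keep $L$ and $M$ bounded, we
fold a large ball of $\R^d$ into the box by random Fourier
features~\cite{RR}.

\begin{proposition}\label{pr:lower}
There are absolute constants $c,C>0$ with the following property. For small
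$\epsilon$ and every deterministic method that uses values and gradients,
some instance of \eqref{eq:box} with $L,M\le C$ and $f(\frac12I)-f^*\le1$
requires $c\,\epsilon^{-7/4}$ evaluations to find $X\in\F$ with
$\uf(X)\ge-\epsilon$ and $f(X)\le f(\frac12I)+1$.
\end{proposition}

\begin{proof}
We turn such a method into one for Zhou's problem with $\delta=10\epsilon$.
Normalize $\varphi(0)=0$, and put $\psi(y)=\varphi(y)+\delta^2|y|^2/16$ and
$\mathcal B=\{y:|y|\le10/\delta\}$. Then $\psi\ge-1$ and
$|\nabla\psi|^2\le4(\psi+1)$. Also, $\psi(y)>4$ for $|y|\ge9/\delta$.

Fix a small absolute constant $r>0$. Choose $\omega_1,\dots,\omega_m\in\R^d$
with two properties. First, their empirical moment tensors of orders
$2,4,6,8$ are within $r^2$ of the standard Gaussian ones in the Frobenius
norm. Second,
$|\frac1m\sum_j\cos(\omega_j^Ty)-e^{-|y|^2/2}|\le r^2$ on $2\mathcal B$.
Gaussian samples have both properties with positive probability for some $m$
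polynomial in $d$ and $1/\delta$, by Chebyshev's inequality for the moments
and Hoeffding's inequality on a net. Define
\[
\iota(y):=m^{-1/2}\bigl(\cos\omega_j^Ty,\ \sin\omega_j^Ty\bigr)_{j\le m}.
\]
Then $|\iota|=1$, the Jacobian $J$ satisfies $\|J^TJ-I\|_2\le r^2$, and the
derivatives of $\iota$ up to order four are bounded by absolute constants.

Let $T$ be the set of points at distance less than $r$ from
$\iota(\mathcal B)$, and let $x\in T$. If $y,y'\in\mathcal B$ both have
images within $r$ of $x$, then $2-2e^{-|y-y'|^2/2}\le6r^2$, so
$|y-y'|\le3r$. On the ball of radius $3r$ about such a $y$, the Hessian $Q$
of $\frac12|x-\iota(\cdot)|^2$ is $I+O(r)$. This function therefore has a
unique minimizer $\pi(x)$ on $\mathcal B$, and $\pi$ is continuous. Where
$\pi(x)$ is interior to $\mathcal B$, the implicit function theorem shows
that $\pi$ is smooth with Jacobian $Q^{-1}J^T$, and that its derivatives up
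to order three are bounded by absolute constants.

On $T$, put $F(x)=\psi(\pi(x))+5r^{-2}|x-\iota(\pi(x))|^2$. The set
$\{F\le3\}$ is a compact subset of $T$. On it, $\pi(x)$ is interior to
$\mathcal B$ and $|\nabla\psi(\pi(x))|\le4$. Fix a smooth nondecreasing $h$
with $h(t)=t$ for $t\le\frac32$ and $h(t)=2$ for $t\ge3$. Extend $h\circ F$
by the value $2$ outside $T$. The resulting function $\widetilde F$ is
smooth, and its second and third derivatives are bounded by absolute
constants. With $n=2m+1$, define
\[
x(X)=\iota(0)+8(X_{21},\dots,X_{n1}),\qquad f(X)=\widetilde F(x(X)).
\]
Then $L,M\le C$, $f(\frac12I)=0$ and $f\ge-1$. One evaluation of
$(f,\nabla f)$ needs at most one of $(\varphi,\nabla\varphi)$.

Let $X$ be the output and $x=x(X)$. Since $f(X)\le1$, we have $x\in T$ and
$F(x)\le1$. So $y=\pi(x)$ satisfies $|y|\le\sqrt{32}/\delta$. The set $x(\F)$
is the ball of radius $4$ about $\iota(0)$, and it contains the unit ball
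about $x$. Hence $|\nabla F(x)|\le-\uf(X)\le\epsilon$. The two terms of
\[
\nabla F(x)=JQ^{-1}\nabla\psi(y)+10r^{-2}(x-\iota(y))
\]
are orthogonal, so $|\nabla\psi(y)|\le2\epsilon$. We conclude that
$|\nabla\varphi(y)|\le\delta/5+\delta/\sqrt2<\delta$.
\end{proof}

Zhou's instances have dimension polynomial in $1/\delta$, so
$\log n=O(\log(1/\epsilon))$ in this construction.
Theorem~\ref{th:nonconvex} therefore matches Proposition~\ref{pr:lower} up to
one logarithm.

\section{Conclusions and Future Directions}\label{sec:conclusions}

We combined the feasible direction subproblem with a weighted distance to the
boundary. When the Hessian is Lipschitz in the spectral norm, the resulting
methods have the optimal exponents for both nonconvex and convex
box-constrained problems. The order of the matrix enters the gradient count
only through logarithms.

Several questions remain. We do not know whether the logarithms are
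necessary. Our analysis assumes exact eigenvalue decompositions, and we have
not tested the methods numerically. Finally, the nonconvex guarantee is of
first order. It would be interesting to obtain the same complexity for the
second-order condition that Komatsu and Yamashita~\cite{KY} also asked about.

\end{document}
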